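# THE ACCURACY RESOLUTION OF HIGHER-ORDER SELF AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise agreement between responses of a language model does not determine its accuracy, even when the most probable answer is known to be correct. We ask how much ambiguity remains when agreement is measured among $K$ responses to the same prompt. With no bound on the number of semantic classes, the worst-case width of the compatible accuracy range is $(\tfrac12+o(1))\log^2K/K^3$. With $M>K$ classes, $\log K$ is replaced by $\log\min\{M-K,K\}$ whenever this quantity diverges. On prompts with accuracy at least $\alpha$, the width is $K^{-K/m}e^{O(K)}$, where $m=\lceil1/\alpha\rceil-1$. An explicit score that extends pairwise agreement never overstates accuracy, and its worst-case bias is asymptotically twice the optimal width. Under prompt shift, the identification diameter of deployment risk is the promptwise width times the deployment mass outside source coverage. Every upper bound has a matching construction.

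## 1 Introduction

Ask two models for the capital of Australia. The first answers Canberra with probability $2/3$ and names two other cities with probability $1/6$ each. The second splits evenly between Canberra and Sydney. For each model, two independent responses agree with probability $1/2$, and the correct answer is a most probable one. Their accuracies still differ by $1/6$. Anonymous (2026) uses these two distributions to show that pairwise agreement leaves accuracy unidentified under this *modal truth* assumption, and builds deployment risk regions from the pairwise envelope of Rioul (2023).

A third response separates the two models. Three responses all agree with probability $11/36$ for the first and $1/4$ for the second. More generally, agreement among $K$ responses determines the sorted answer probabilities when there are at most $K$ semantic classes. Open-ended tasks have no such limit. We therefore ask how quickly the accuracy envelope closes as $K$ grows while the number of classes stays unrestricted.

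Existing bounds leave the rate open. If $c_K$ is the probability that $K$ responses all agree, modal accuracy lies in $[c_K^{1/(K-1)},c_K^{1/K}]$, an interval of worst-case width $\Theta(1/K)$. The largest-root algorithm of Anari et al. (2018) gives $O(\log^2M/K^2)$ for $M$ classes and $K>\log M$. Their examples, normalized to probability vectors, give a lower bound of order $K^{-3}$. We determine the rate and its leading constant. Our contributions are as follows.

1. **Higher-order agreement has a sharp resolution (Section 3).** The worst-case width is $(\frac12+o(1))\log^2K/K^3$. We also determine its order for every $K$ and $M$.
2. **Accurate prompts are resolved factorially fast (Section 4).** The exponent is a step function of the accuracy floor, with jumps at $1/2,1/3,\dots$
3. **An explicit score loses exactly a factor of two (Section 5).** The score is a ratio of two quadratic forms in the agreement probabilities, and we find its worst-case agreement bias.
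4. **Resolution and coverage multiply (Section 6).** Their product is the exact worst-case ambiguity in deployment risk.

## 2 Problem Setting and Agreement Information

Fix a prompt. Responses are independent and fall into semantic classes with probabilities
$$p\in\Delta_M=\Big\{p_1\ge\dots\ge p_M\ge0:\ \sum_jp_j=1\Big\}.$$
We append zeros freely. Under exact semantic matching and modal truth, the accuracy is $a=p_1$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Agreement of order $K$ and its resolution).** Let $c_k(p)=\sum_jp_j^k$ be the probability that $k$ responses all agree. Call $p$ and $q$ *$K$-equivalent* if $c_k(p)=c_k(q)$ for $1\le k\le K$. Define
$$W(K,M)=\max\{p_1-q_1:\ p,q\in\Delta_M\text{ are }K\text{-equivalent}\},\qquad W(K,\infty)=\sup_MW(K,M).$$

The maximum exists by compactness. The quantity $W(2,M)$ is the largest width of the pairwise envelope, and Newton's identities give $W(K,M)=0$ for $M\le K$.

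Unanimity is only one way to score $K$ responses, but the others carry no further information. The *agreement pattern* is the partition of $\{1,\dots,K\}$ that groups responses with the same meaning.

**Lemma 2 (Unanimity determines the pattern law).** *Two vectors are $K$-equivalent exactly when they give the agreement pattern the same law.*

Thus $K$-equivalent models have the same distribution of vote shares, cluster counts, and discrete semantic entropy on $K$ responses. As in the collision-summary model of Anonymous (2026), we treat the promptwise summaries as exact and ask what they identify.

## 3 Sharp Accuracy Resolution from Higher-Order Agreement

The number of classes enters through the surplus $M-K$, and the surplus stops mattering once it reaches $K$.

**Theorem 3 (Sharp resolution).** *Let $2\le K<M\le\infty$ and $r=\min\{M-K,K\}$. Then*
$$\Big|\sqrt{2K^3\,W(K,M)}-\log r\Big|\le\log(2+\log r)+C,\qquad W(K,M)\ge\frac{2}{(K+1)^3}.$$
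*Hence $W(K,M)=\Theta(\log^2(r+1)/K^3)$ uniformly, and $W(K,M)=(\frac12+o(1))\log^2r/K^3$ as $r\to\infty$. In particular,*
$$W(K,\infty)=\Big(\frac12+o(1)\Big)\frac{\log^2K}{K^3}.$$

The least order that guarantees width $\varepsilon$ on every task is therefore
$$K=(1+o(1))\Big(\frac{\log^2(1/\varepsilon)}{18\,\varepsilon}\Big)^{1/3}.$$
The theorem also gives the precision with which the traces of the first $K$ powers determine the top eigenvalue of a positive semidefinite matrix of trace one, in any dimension.

The construction explains the constant. A gap requires more than $K$ classes. If about $K$ class probabilities are spread symmetrically over $[0,a]$, unit mass forces $a\approx2/K$. Adding $s$ classes permits a relative gap of about $\log^2s/(4K^2)$. The choice $s\approx r/\log r$ adds negligible mass, and the product of the two factors is $\log^2r/(2K^3)$. Appendix A.4 makes this exact.

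The converse must exclude configurations that gain by making $a$ larger than $2/K$. We first compress any $K$-equivalent pair to one polynomial extrapolation formula whose nodes have sum at most one. The following inequality then controls all such formulas. For nodes $t_1,\dots,t_n$, write $\ell_i(t)=\prod_{j\ne i}(t-t_j)/(t_i-t_j)$ for the Lagrange polynomials.

**Proposition 4 (Extrapolation under a mass budget).** *There is an absolute constant $C_0\ge2$ with the following property. Let $1\ge t_0>t_1>\dots>t_n>0$ satisfy $\sum_{i=1}^nt_i\le1$. Let $0<g\le t_0-t_1$, and put*
$$A=\sum_{i=1}^n|\ell_i(t_0)|\Big(\frac{g}{t_0-t_i}\Big)^2.$$

*(a) If $B\ge\max\{1,A\}$ and $L=\log B+C_0$, then $t_0-t_k\ge gk^2/L^2$ for $1\le k\le n$.*

*(b) If $1\le D\le22n^2$ and $A\le D\max\{1,1/(nt_0)\}$, then $\sqrt{2n^3g}\le\log D+C$.*

When $t_0>2/n$, the budget pushes the mean of the nodes below $t_0/2$. This imbalance makes extrapolation more expensive, by enough to cancel the benefit of a larger $t_0$. The proof measures the cost with a tilted Poisson kernel. Appendices A.2 and A.3 give the details.

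## 4 Factorial Resolution on Accurate Prompts

The extremal pairs above have accuracy near $2/K$. On many tasks the correct answer has probability bounded away from zero, and the envelope then closes much faster. For $\alpha\in(0,1)$, let $W_\alpha(K)$ be the supremum of $p_1-q_1$ over $K$-equivalent pairs of any length with $p_1\ge\alpha$.

**Theorem 5 (Resolution above an accuracy floor).** *Fix $\alpha\in(0,1)$ and let $m=\lceil1/\alpha\rceil-1$. As $K\to\infty$,*
$$\log W_\alpha(K)=-\frac{K\log K}{m}+O_\alpha(K).$$
*The lower bound needs only $K+1$ classes.*

The integer $m$ is the largest number of classes that can have probability $\alpha$ while leaving some mass unused. Small classes built from the unused mass can hide a perturbation of size $K^{-K}e^{O(K)}$ in the polynomial $\prod_j(z-p_j)$. A near tie among $m$ leading classes magnifies that perturbation to its $m$th root. If the correct answer has probability at least one half, then $m=1$ and there is no magnification. Appendix A.5 proves both directions, including the boundary cases where $1/\alpha$ is an integer.

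## 5 An Explicit Score and Its Agreement Bias

The exact envelope requires optimizing over all vectors with the given power sums. A simpler score is available. For $d\ge1$, define
$$\theta_d(p)=\sup_{\deg\Pi<d}\frac{\sum_jp_j^2\,\Pi(p_j)^2}{\sum_jp_j\,\Pi(p_j)^2}=\sup_{v\in\mathbb R^d}\frac{\sum_{i,j=1}^dv_iv_j\,c_{i+j}}{\sum_{i,j=1}^dv_iv_j\,c_{i+j-1}},$$
where denominators must be positive. This is the classical Gauss–Lanczos estimate (Golub & Meurant, 2010) for the measure $\sum_jp_j\delta_{p_j}$. It needs agreement of order $2d$ and no knowledge of $M$.

The first score $\theta_1=c_2$ is ordinary self agreement, and $\theta_d\le p_1$ always holds. Thus $\theta_d-a$ is a higher-order version of the agreement bias $c_2-a$ of Anonymous (2026). Let $E_d=\sup_p\,(p_1-\theta_d(p))$, over probability vectors of any length.

**Theorem 6 (Worst-case higher-order agreement bias).** *For every $d\ge1$,*
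$$\Big|\sqrt{8d^3E_d}-\log d\Big|\le\log(2+\log d)+C.$$
*Consequently $E_d/W(2d,\infty)\to2$.*

The interval $[\theta_d,\theta_d+E_d]$ always contains modal accuracy and is asymptotically twice as wide as the worst exact envelope. The score treats $\sum_jp_j\delta_{p_j}$ as an arbitrary positive measure. The exact envelope also uses the fact that classes occur in whole numbers. Appendix A.6 gives the proof.

## 6 Identification under Prompt Shift

Let $P$ and $Q$ be the source and deployment prompt laws, and let $\beta$ be the mass of the part of $Q$ singular to $P$. A *world* assigns a measurable $p(x)\in\Delta_M$ to each prompt and satisfies modal truth. Its deployment risk is $R_Q=1-\mathbb E_Qp_1(X)$. The evaluator knows $c_2(x),\dots,c_K(x)$ at every prompt, and source labels reveal accuracy $P$-almost surely.

**Corollary 7 (Higher-order overlap frontier).** *For all $P,Q$ and finite $M$, the largest difference in $R_Q$ between two worlds with the same observations is exactly $\beta W(K,M)$. If accuracy is at least $\alpha$ on $Q$-almost every prompt in both worlds, the difference is at most $\beta W_\alpha(K)$.*

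Without modal truth the diameter is $\beta$ (Anonymous, 2026, Theorem 3), so that assumption remains essential.

The summaries must also be kept promptwise. With two classes of probabilities $(1\pm u)/2$, each $c_k$ is a polynomial of degree at most $k$ in $u$, and accuracy is $(1+|u|)/2$. There are two laws on $[-1,1]$ with the same first $K$ moments whose values of $\mathbb E|u|$ differ by order $1/K$ (Bernstein, 1914; Cai & Low, 2011). The pooled averages $\mathbb E_Qc_k$ alone therefore leave ambiguity of order at least $1/K$.

## 7 Related Work

**Agreement and accuracy.** Semantic clustering of repeated responses is a common reliability signal (Farquhar et al., 2024). Our identification model comes from Anonymous (2026), and the envelope for $K=2$ is due to Rioul (2023). Gates (2026) interprets collision order as a resolution parameter and records the convergence of $c_K^{1/K}$ to the largest mass. Nowak (2025) studies the sampling cost of binary modal error, which is a separate question from identification.

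**Largest roots from power sums.** The closest mathematical work is Anari et al. (2018). They approximate the largest of $M$ nonnegative numbers from $K>\log M$ power sums within a factor $1+O(\log^2M/K^2)$ and prove a lower bound $1+\Omega(\log^2(2M/K)/K^2)$. The Chebyshev pair behind our bound $2/(K+1)^3$ is theirs. Their pairs with a logarithmic gain have total mass of order $M$, so normalization cancels the gain. Our problem fixes the total mass and measures additive error, and its answer tends to zero uniformly in $M$.

**Krylov methods.** A cubic exponent under a Schatten-norm budget appears in low-rank approximation (Bakshi et al., 2022). Bakshi & Narayanan (2023) obtain $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ iterations by combining Chebyshev acceleration with the deflation of large eigenvalues. For $K$ iterations this corresponds to error $\log^3K/K^3$, under a different objective and information model. Their spectral lower bound repeats eigenvalues at Chebyshev nodes. The construction for Theorem 6 does the same with unequal multiplicities.

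**Moment problems.** We use several classical ideas: reduction to finitely many atoms (Richter, 1957), extrapolation from Chebyshev nodes (Hoel & Levine, 1964), Markov's replacement of a bounded density by a sign function (Krein & Nudelman, 1977), and Gauss quadrature (Szegő, 1975). To our knowledge, Proposition 4 and the sharp rates in Theorems 3, 5, and 6 are new.

## 8 Conclusion

Under modal truth, agreement among $K$ responses determines accuracy to within $(\frac12+o(1))\log^2K/K^3$, however many answers are possible. An accuracy floor makes the decay factorial, and an explicit score comes within a factor of two of the unrestricted optimum. These statements concern exact promptwise summaries. High-order moment inversion is sensitive to noise, and the results do not say that one batch of $K$ responses achieves this precision. Two questions remain open here: the resolution under perturbed summaries, and the $\log\log r$ term in Theorem 3.

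## REPRODUCIBILITY STATEMENT

All results are analytic and use no data or computation. Appendix A proves every numbered result and states the two external theorems it needs.

## A Complete Proofs

We write $T_n$ for the Chebyshev polynomial, so $T_n(\cos\vartheta)=\cos n\vartheta$ and $T_n(\cosh y)=\cosh ny$. For a step function $f$ on $\mathbb R$, $\mathrm V(f)$ is the sum of its absolute jumps.

### A.1 Agreement patterns and alternating nodes

*Proof of Lemma 2.* For a partition $\mathcal P$ of $\{1,\dots,K\}$, the probability that responses agree within every block is $\prod_{S\in\mathcal P}c_{|S|}$. This is the probability that the pattern equals $\mathcal P$ or is coarser. These probabilities determine the pattern law by induction from the coarsest partition. Conversely, $c_k$ is the probability that $1,\dots,k$ share a block. □

For $K$-equivalent $p,q$ with $\delta=p_1-q_1>0$, define
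$$N(t)=\#\{j:p_j>t\}-\#\{j:q_j>t\}.$$
This integer step function vanishes outside $[0,p_1)$ and is at least one on $[q_1,p_1)$. Since $k\int N(t)t^{k-1}dt=c_k(p)-c_k(q)$ and both vectors have mass one,
$$\int N(t)\,t^k\,dt=0\quad(0\le k<K),\qquad\int|N|\le2,\qquad|N(t)|\le1/t\quad(t>0).\tag{1}$$

We use the following theorem of Richter (1957). Given a finite positive measure on a set $U$ and $n$ integrable real functions, some positive measure on at most $n$ points of $U$ has the same $n$ integrals.

**Lemma 8 (Alternating nodes).** *Let $\varepsilon\in(0,\frac12]$, let $\omega:[0,q_1)\to[0,1]$ be measurable, and let $B>(\varepsilon\delta)^{-1}\int_0^{q_1}|N|\omega$. There are points $t_0>t_1>\dots>t_K>0$ such that*

*(i) $p_1-\varepsilon\delta<t_0<p_1$, and $(-1)^iN(t_i)>0$ for all $i$;*

*(ii) $t_i<\min\{p_i,q_i\}$ and $t_i<\max\{p_{i+1},q_{i+1}\}$ for $1\le i\le K$;*

*(iii) $\sum_{i=1}^K|\ell_i(t_0)|\,\omega(t_i)\le B$, where the $\ell_i$ belong to the nodes $t_1,\dots,t_K$.*

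*Proof.* Put $J=(p_1-\varepsilon\delta,p_1)$ and $\varphi=B\mathbf 1_J-\omega\mathbf 1_{[0,q_1)}$. Then $\int\varphi|N|>0$. Apply Richter's theorem to $|N|\,dt$ on $\{t>0:N(t)\ne0\}$, with the functions $\varphi$ and $t^k\operatorname{sgn}N(t)$ for $0\le k<K$. We obtain at most $K+1$ distinct points $t_i$ and weights $\lambda_i>0$ with
$$\sum_i\lambda_i\varphi(t_i)>0,\qquad\sum_i\lambda_i\operatorname{sgn}N(t_i)\,\Pi(t_i)=0\quad(\deg\Pi<K).$$

The first relation shows that the point set is nonempty. The second then forces exactly $K+1$ points, which we list in decreasing order. It must be a multiple of the interpolation identity $\Pi(t_0)-\sum_{i\ge1}\ell_i(t_0)\Pi(t_i)=0$. Since $\ell_i(t_0)$ has sign $(-1)^{i-1}$, the signs of $N(t_i)$ alternate and $\lambda_i=\lambda_0|\ell_i(t_0)|$.

Some point lies in $J$, so $t_0\in J$ and (i) holds. In particular $N(t_1)<0$, which gives $t_1<q_1$. Dividing the first relation by $\lambda_0$ proves (iii).

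For (ii), consider the two counts that define $N$. The larger is at least one at $t_0$. If the larger count at $t_{i-1}$ is at least $i$, then that same count is at least $i$ at $t_i$, where it is strictly the smaller one. By induction, both counts at $t_i$ are at least $i$ and one is at least $i+1$. □

### A.2 Extrapolation under a mass budget

**Lemma 9 (Cost of unbalanced nodes).** *There is an absolute $C_0\ge2$ with the following property. Let $1\ge x_1>\dots>x_k\ge-1$, let $x_0=\cosh y\in(1,3]$ with $y>0$, and put $\psi(x)=(x_0-1)/(x_0-x)$. Suppose $B\ge1$ and $\sum_i|\ell_i(x_0)|\psi(x_i)^2\le B$. Then*
$$ky-\gamma\sum_{i=1}^kx_i\le\log B+C_0\qquad\text{for }0\le\gamma\le\frac{4\sinh y}{\cosh^2y}.$$

*Proof.* Put $\eta=x_0-1$, $\Omega(x)=\prod_{i=1}^k(x-x_i)$, $F=\Omega(x_0)/|\Omega|$, and $b_i=|\ell_i(x_0)|\psi(x_i)^2$. Then
$$\frac{\Omega(x_0)}{|\Omega'(x_i)|}=\frac{b_i(x_0-x_i)^3}{\eta^2},\qquad\sum_ib_i\le B.\tag{2}$$

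*Step 1: a pointwise bound.* Let $x\in[-1,1]$ have distance $\operatorname{dist}(x)>0$ from the nodes.

First suppose $x=\lambda x_i+(1-\lambda)x_{i+1}$ with $0<\lambda<1$. The function $|\Omega(x)|/((x_i-x)(x-x_{i+1}))$ is log-concave on this gap. Its endpoint values are the values of $|\Omega'|/(x_i-x_{i+1})$. Eq. (2) and the inequality $(x_0-x_i)^\lambda(x_0-x_{i+1})^{1-\lambda}\le x_0-x$ give
$$F(x)\psi(x)^3\le\frac{(b_i+b_{i+1})\,\eta\,(x_i-x_{i+1})}{(x_i-x)(x-x_{i+1})}\le\frac{2(b_i+b_{i+1})\eta}{\operatorname{dist}(x)}.$$

If $x<x_k$, then $|\Omega(x)|\ge(x_k-x)|\Omega'(x_k)|$, so $F(x)\psi(x)^3\le b_k\eta/\operatorname{dist}(x)$.

If $x>x_1$, write $x=\lambda x_1+(1-\lambda)x_0$, so that $\psi(x_1)=\lambda\psi(x)$. The polynomial $\Omega_1=\Omega/(\,\cdot-x_1)$ is log-concave on $[x_1,x_0]$. Since $\lambda^{-2\lambda}\le3$ and $B/\psi(x)^2\ge1$,
$$\frac{\Omega_1(x_0)}{\Omega_1(x)}\le\ell_1(x_0)^\lambda\le\Big(\frac{B}{\lambda^2\psi(x)^2}\Big)^\lambda\le\frac{3B}{\psi(x)^2}.$$
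Multiplying by $\psi(x)^3\big(1+\frac{x_0-x}{x-x_1}\big)$ gives $F(x)\psi(x)^3\le3B+3B\eta/\operatorname{dist}(x)$.

Thus, on each component $I$ of $[-1,1]$ minus the nodes, $F\psi^3\le3B+B_I\eta/\operatorname{dist}$, where $\sum_IB_I\le8B$. For $u\ge6$, the set $\{F\psi^3>uB\}$ therefore has Lebesgue measure at most $32\eta/u$.

*Step 2: a logarithmic average.* Write $x=\cos\vartheta$ with $0\le\vartheta\le\pi$, and define the probability measure
$$d\nu=\frac{\sinh y}{x_0-\cos\vartheta}\,\frac{d\vartheta}{\pi}=\Big(1+2\sum_{n\ge1}e^{-ny}\cos n\vartheta\Big)\frac{d\vartheta}{\pi}.$$
A set $S\subseteq[-1,1]$ of Lebesgue measure $|S|$ has $\vartheta$-length at most $\int_S(1-|x|)^{-1/2}dx\le\pi\sqrt{|S|}$. Hence $\nu(S)\le\eta^{-1}\sinh y\,\sqrt{|S|}$. Since $\sinh^2y=\eta(2+\eta)\le4\eta$, Step 1 gives $\nu(F\psi^3>uB)\le12/\sqrt u$ for $u\ge6$. Integrating against $du/u$ yields
$$\int\log^+(F\psi^3/B)\,d\nu\le C.\tag{3}$$

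We next use the Fourier series, valid in $L^2$,
$$\log|\cos\vartheta-x_i|=-\log2-2\sum_{n\ge1}\frac{T_n(x_i)\cos n\vartheta}{n},$$
$$\log(x_0-\cos\vartheta)=y-\log2-2\sum_{n\ge1}\frac{e^{-ny}\cos n\vartheta}{n}.$$
They give
$$\int\log F\,d\nu=ky,\qquad\int_0^\pi\log F(\cos\vartheta)\cos\vartheta\,\frac{d\vartheta}{\pi}=\sum_{i=1}^kx_i,\qquad\int\log\frac1\psi\,d\nu=2\log(1+e^{-y}).\tag{4}$$

*Step 3: tilting.* Let $d\nu_\gamma=d\nu-\gamma\cos\vartheta\,d\vartheta/\pi$. This measure has mass one, and its density with respect to $\nu$ is $1-\gamma x(x_0-x)/\sinh y$. The density lies in $[0,9]$ because $-(x_0+1)\le x(x_0-x)\le x_0^2/4$. Integrate
$$\log F\le\log B+\log^+(F\psi^3/B)+3\log(1/\psi)$$
against $\nu_\gamma$. By (4), the left side gives $ky-\gamma\sum_ix_i$. The last two terms on the right are nonnegative, so their integrals are at most nine times their $\nu$-integrals. Eqs. (3) and (4) bound these by a constant. □

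*Proof of Proposition 4(a).* Delete the nodes $t_{k+1},\dots,t_n$. For $i\le k$, this divides $|\ell_i(t_0)|$ by $\prod_{j>k}(t_0-t_j)/(t_i-t_j)\ge1$, so the weighted sum remains at most $B$. With $H=t_0-t_k\ge g$, apply the affine map
$$t\longmapsto1+\frac{2(t-t_0+g)}{H}.\tag{5}$$
It sends $t_1,\dots,t_k$ into $[-1,1]$ and sends $t_0$ to $x_0=1+2g/H\le3$. It preserves Lagrange values, and $\psi(x_i)=g/(t_0-t_i)$. Moreover $y=2\operatorname{arsinh}\sqrt{g/H}\ge\sqrt{g/H}$. Lemma 9 with $\gamma=0$ gives $k\sqrt{g/H}\le L$. □

*Proof of Proposition 4(b).* Since $g\le1$, we may assume that $n$ exceeds a large absolute constant. Put
$$\tau=\frac{2}{nt_0},\qquad G=\frac g{t_0},\qquad\Lambda=\log(4D)+C_0.$$
Then $2\le\Lambda=O(\log n)$, $A\le D\max\{1,\tau\}$, and $\sqrt{2n^3g}=2n\sqrt{G/\tau}$. We show that this last quantity is at most $\Lambda+C$.

*Case 1: $\tau>4$.* Part (a) with $B=D\tau$ and $k=n$ gives $n\sqrt G\le\Lambda+\log(\tau/4)$. Because $\Lambda\ge2$, the right side is at most $\Lambda\sqrt{\tau/4}$. Hence $2n\sqrt{G/\tau}\le\Lambda$.

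In the remaining cases, part (a) applies with $B=4D$ and $L=\Lambda$. In particular $G\le\Lambda^2/n^2$.

*Case 2: $1/20\le\tau\le4$.* Apply (5) to all nodes with $H=t_0$. The images lie in $[-1,1]$, and the mass budget gives $\sum_{i\ge1}x_i\le n(\tau-1+2G)$. Also
$$y=2\sqrt G\,(1+O(G)),\qquad\frac{4\sinh y}{\cosh^2y}=8\sqrt G\,(1+O(G)).$$
Use Lemma 9 with $\gamma=0$ if $\tau\ge1$, and with the largest permitted $\gamma$ otherwise. This gives
$$2n\sqrt G\,\big(1+4(1-\tau)_+-O(G)\big)\le\Lambda.$$
We have $\sqrt\tau\,(1+4(1-\tau)_+)\ge1$. This is clear for $\tau\ge1$. On $[1/20,1]$, the function $\sqrt\tau(5-4\tau)$ is concave and is at least one at both endpoints. Therefore
$$2n\sqrt{G/\tau}\le\Lambda(1+O(G))\le\Lambda+O(\Lambda^3/n^2)\le\Lambda+C.$$

*Case 3: $\tau<1/20$.* Suppose that $2n^3g>\Lambda^2$. Let $s=\lceil1/t_0\rceil\le2/t_0$ and $z=n/s>20$. Then $G>s\Lambda^2/(4n^3)$. Put $u_j=t_j/t_0$, so that $u_j\le s/j$ by the mass budget. We bound
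$$|\ell_n(t_0)|\ge\prod_{j=1}^{n-1}\frac{1-u_j}{u_j}$$
in two parts.

For $j\le s$, part (a) gives $(1-u_j)/u_j\ge Gj^2/\Lambda^2\ge sj^2/(4n^3)$. By $s!\ge(s/e)^s$, these factors have product at least $(4z)^{-3s}$.

For $s<j<n$, the factor is at least $(j-s)/s$. Since $n-1-s\ge n-2s$, the same factorial inequality shows that these factors have product at least $((z-2)/e)^{n-2s}$. Thus
$$\frac1n\log|\ell_n(t_0)|\ge\Big(1-\frac2z\Big)\log\frac{z-2}{e}-\frac{3\log(4z)}{z}\ge1.$$
The last step holds because the middle expression increases for $z\ge20$ and exceeds $1.04$ at $z=20$. Hence $A\ge G^2e^n\ge n^{-6}e^n$. This contradicts $A\le22n^2$ for large $n$. □

### A.3 The upper bound in Theorem 3

Take a $K$-equivalent pair with $\delta=p_1-q_1>0$.

We first show that $|N|\le M-K$ when $M$ is finite. Lemma 8 supplies $K+1$ points where $N$ alternates in sign. Any $t$ with $N(t)\ne0$ can replace one of them while preserving alternation. Since $N$ is integer valued and compactly supported, $\mathrm V(N)\ge2(K+|N(t)|)$. On the other hand $\mathrm V(N)\le2M$, which proves the claim.

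Choose $\omega(t)=\delta^2/(p_1-t)^2$, so that $\int_0^{q_1}\omega\le\delta$. Splitting at $p_1/2$ and using (1) gives
$$\int_0^{q_1}|N|\omega\le\frac{2\delta}{p_1}+\frac{8\delta^2}{p_1^2}\le\frac{10\delta}{p_1}.$$
The same integral is also at most $(M-K)\delta$. Put $\rho=2+\log r$, and apply Lemma 8 with $\varepsilon=1/\rho$ and $B=11\rho\min\{M-K,1/p_1\}$.

Set $g=t_0-q_1$. Then $(1-\varepsilon)\delta<g<\delta$ and $g\le t_0-t_1$, and part (ii) gives $\sum_{i\ge1}t_i\le1$. For $t<q_1$,
$$\frac{g}{t_0-t}=\frac{g}{g+q_1-t}\le\frac{\delta}{\delta+q_1-t}=\sqrt{\omega(t)}.$$
Part (iii) now gives $A\le B\le11\rho r\max\{1,1/(Kt_0)\}$. Since $11\rho r\le22K^2$, Proposition 4(b) applies with $n=K$ and $D=11\rho r$. We obtain
$$\sqrt{2K^3\delta}\le(1-1/\rho)^{-1/2}(\log r+\log\rho+C).$$
The prefactor is at most $1+1/\rho$, and the bracket is $O(\rho)$. Hence $\sqrt{2K^3\delta}\le\log r+\log\rho+C$. □

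### A.4 The lower bound in Theorem 3

The next lemma turns an extrapolation formula with real weights into one with integer multiplicities.

**Lemma 10 (Integer rounding).** *Let $d\ge1$ and $s\ge3$ be integers, and put $\lambda=\log s$. There are $u,v\in[0,1]^{d+s}$ with equal power sums of orders $1,\dots,d$ such that $\max_ju_j=1$ and $\max_jv_j\le\operatorname{sech}^2(\lambda/(2d))$.*

*Proof.* Let $b=\cosh^2(\lambda/(2d))$, and let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials of the nodes $z_i=\cos^2(i\pi/(2d))$. The sign of $\ell_i(b)$ is $(-1)^i=T_d(2z_i-1)$. Hence $\sum_i|\ell_i(b)|=T_d(2b-1)=\cosh\lambda\le2s-3$. Define
$$f(t)=\mathbf 1\{t<b\}-\sum_{i=0}^d\ell_i(b)\mathbf 1\{t<z_i\}.$$
This function vanishes outside $[0,b)$, equals one on $[1,b)$, and has $\mathrm V(f)\le2s-2$. Exactness of interpolation gives $\int f(t)t^kdt=0$ for $0\le k<d$.

For $\xi$ uniform on $[0,1)$, we have $\mathbb E\,\mathrm V(\lfloor f+\xi\rfloor)=\mathrm V(f)$. Fix $\xi$ such that $Z=\lfloor f+\xi\rfloor$ has $\mathrm V(Z)\le2s-2$. The step function $\phi=f-Z$ vanishes outside $[0,1)$ and satisfies $\|\phi\|_\infty<1$.

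The functional $\int_0^1(|\Pi|-\phi\Pi)$ is at least $(1-\|\phi\|_\infty)\int_0^1|\Pi|$. It therefore has a minimizer $\Pi$ among monic polynomials of degree $d$. Since $\Pi$ has finitely many zeros, we may differentiate in its lower coefficients to get
$$\int_0^1(\operatorname{sgn}\Pi-\phi)\,t^k\,dt=0\qquad(0\le k<d).$$
Let $\sigma$ be the right-continuous version of $\mathbf 1_{[0,1)}\operatorname{sgn}\Pi$, so that $\mathrm V(\sigma)\le2d+2$.

The integer step function $Z+\sigma$ is orthogonal to polynomials of degree below $d$. It equals one on $[1,b)$, vanishes outside $[0,b)$, and has variation at most $2(d+s)$. List the locations of its downward jumps in $u$ and of its upward jumps in $v$, with multiplicity. The lists have equal length at most $d+s$, and we pad them with zeros. Then
$$(Z+\sigma)(t)=\#\{j:u_j>t\}-\#\{j:v_j>t\}.$$
So the power sums agree through order $d$, while $\max u_j=b$ and $\max v_j\le1$. Divide both lists by $b$. □

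*Proof of the lower bound.* Put $\rho=2+\log r$, $d=\lfloor K/2\rfloor$, and $s=\lfloor r/\rho\rfloor$. If $s<3$, then $r$ is bounded and the first lower bound holds for large $C$. Otherwise take $u,v$ from Lemma 10 and set $n=2(d+s)$. Then $n\le K+r\le M$ and $n\le K(1+2/\rho)$.

Let $p$ list the numbers $(1\pm\sqrt{u_j})/n$, and let $q$ list the numbers $(1\pm\sqrt{v_j})/n$. Both are probability vectors. For $k\le K$, the expression $(1+\sqrt x)^k+(1-\sqrt x)^k$ is a polynomial in $x$ of degree at most $d$, so $p$ and $q$ are $K$-equivalent. Using $\cosh x\ge1+x^2/2$,
$$2K^3(p_1-q_1)\ge\frac{2K^3}{n}\Big(1-\operatorname{sech}\frac\lambda K\Big)\ge\frac{\lambda^2}{(1+2/\rho)(1+\lambda^2/(2K^2))}.$$
Since $\lambda\le\min\{\rho,\log K\}$, the square root of the right side is at least $\lambda-C$. Finally $\lambda\ge\log r-\log\rho-\log2$.

For the bound $2/(K+1)^3$, we use the pair of Anari et al. (2018, Theorem 3.7). With $n=K+1$, the polynomials $T_n-1$ and $T_n+1$ have all their roots in $[-1,1]$ and differ only in the constant term. Mapping the roots by $x\mapsto(1+x)/n$ gives $K$-equivalent probability vectors. Their largest entries differ by $(1-\cos(\pi/n))/n\ge2/n^3$. This bound handles bounded $r$ in the uniform order statement and completes the proof of Theorem 3. □

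### A.5 Prompts above an accuracy floor

*Proof of Theorem 5.* The definition of $m$ gives $m\ge1$ and $m\alpha<1\le(m+1)\alpha$. Assume throughout that $K$ is large in terms of $\alpha$.

*Upper bound.* Let $p_1\ge\alpha$ and $\delta=p_1-q_1>0$. By (1), Lemma 8 applies with $\omega=1$, $\varepsilon=1/2$, and $B=5/\delta$. The last term in (iii) gives
$$\prod_{j=1}^{K-1}\frac{t_0-t_j}{t_j}\le\frac5\delta.\tag{6}$$

Put $H=t_0-t_m\le1$. Every $t_0-t_j$ with $j\ge1$ is at least $\delta/2$. Also $t_0\ge\alpha/2$ and $t_j\le1/j$, so $t_0-t_j\ge\alpha/4$ for $j\ge j_0=\lceil4/\alpha\rceil$. The product of the numerators in (6) is therefore at least
$$(\delta/2)^{m-1}H^{j_0}(\alpha/4)^K.$$

By (ii), one of $p,q$ has $m+1$ entries above $t_m\ge\alpha-\delta/2-H\ge\alpha-2H$. Its remaining entries sum to at most $1-(m+1)(\alpha-2H)\le2(m+1)H$. By (ii) again, $\sum_{j\ge m+2}t_j$ obeys the same bound. With $n=K-m-2$, the inequality of arithmetic and geometric means bounds the product of the denominators in (6) by $(2(m+1)H/n)^n$.

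Since $n\ge j_0$ and $H\le1$, the powers of $H$ can be dropped. We obtain
$$\delta^m\le5\cdot2^{m-1}(4/\alpha)^K\Big(\frac{2(m+1)}{n}\Big)^n=e^{-K\log K+O_\alpha(K)}.$$

*Lower bound.* Now put $n=K+1-m$, and define $\zeta>0$ by
$$\zeta^m=\Big(\frac{1-m\alpha}{2e(n+1)}\Big)^n.$$
Let $p$ have the $m$ large entries $\alpha,\alpha-\zeta,\dots,\alpha-(m-1)\zeta$ and the $n$ small entries $h,2h,\dots,nh$. Choose $h$ to make the total one, so that $1-m\alpha\le hn(n+1)/2\le1$. Put $\chi(z)=\prod_j(z-p_j)$.

Consider the test points $(j+\frac12)h$ for $0\le j\le n$ and $\alpha+(\frac12-i)\zeta$ for $0\le i\le m$. The two groups are at least $\alpha/2$ apart, and $\chi$ alternates in sign within each group.

At a small test point, the $k$th nearest small root has distance at least $kh/4$. Hence
$$|\chi|\ge n!\,(h/4)^n(\alpha/2)^m\ge\Big(\frac{nh}{4e}\Big)^n(\alpha/2)^m\ge\zeta^m(\alpha/2)^m.$$
At a large test point, $|\chi|\ge(\zeta/2)^m(\alpha/2)^n$. Both bounds exceed $\eta=\zeta^m(\alpha/2)^{K+1}$.

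Thus $\chi+\eta$ has the same signs as $\chi$ at all test points and has $K+1$ positive roots. By Newton's identities, these roots form a probability vector $q$ that is $K$-equivalent to $p$. Since $\chi+\eta>0$ on $[\alpha,\infty)$, we have $\alpha-\zeta/2<q_1<\alpha$. Therefore
$$\eta=|\chi(q_1)|\le(\alpha-q_1)(m\zeta)^{m-1},$$
which gives
$$p_1-q_1\ge m^{1-m}(\alpha/2)^{K+1}\zeta=e^{-(K\log K)/m+O_\alpha(K)}.\qquad\square$$

### A.6 The explicit score

We use Gauss quadrature in the following form (Szegő, 1975, Sections 3.3–3.41). Let $\mu$ be a compactly supported probability measure with more than $d$ support points. There are nodes $t_1>\dots>t_d$ in the interior of the convex hull of its support, and weights $w_i>0$, that integrate every polynomial of degree at most $2d-1$ exactly. Each open interval between consecutive nodes meets the support.

*Proof of Theorem 6.* Since $0\le E_d\le1$, we may assume that $d$ is large.

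*Upper bound.* Let $\mu=\sum_jp_j\delta_{p_j}$. If $\mu$ has at most $d$ support points, a polynomial vanishing at all of them except $p_1$ shows that $\theta_d=p_1$.

Otherwise take the Gauss rule. Exactness gives
$$\theta_d=\sup_{\deg\Pi<d}\frac{\sum_iw_it_i\Pi(t_i)^2}{\sum_iw_i\Pi(t_i)^2}=t_1.$$
At least $i$ support points lie above $t_i$, so $t_i<p_i$ and $\sum_{i=1}^dt_i\le1$. Put $t_0=p_1$, $g=t_0-t_1$, and $\kappa=\max\{1,1/(dt_0)\}$. Since $w_i=\int\ell_i^2d\mu\ge t_0\ell_i(t_0)^2$ and the weights sum to one,
$$\sum_{i=1}^d\ell_i(t_0)^2\le1/t_0\le d\kappa.\tag{7}$$

By Cauchy–Schwarz, $A\le d\sqrt\kappa$. Proposition 4(a) therefore gives $g/(t_0-t_i)\le\min\{1,L^2/i^2\}$, where $L=\log(d\sqrt\kappa)+C_0\le\kappa(\log d+C_0)$. Hence
$$\sum_{i=1}^d\Big(\frac g{t_0-t_i}\Big)^4\le\int_0^\infty\min\{1,L^2/x^2\}\,dx=2L.$$
A second use of Cauchy–Schwarz with (7) improves the estimate to $A\le\kappa\sqrt{2d(\log d+C_0)}$. Proposition 4(b) with $D=\sqrt{2d(\log d+C_0)}$ now yields
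$$\sqrt{8d^3g}\le\log d+\log(2+\log d)+C.$$

*Lower bound.* Put $\rho=2+\log d$, and choose $y>0$ with $\cosh^2(dy)=d/\rho$. Let $x_1,\dots,x_d$ be the zeros of $T_d$, and define
$$z_i=\frac{1+x_i}{2},\qquad b=\cosh^2\frac y2,\qquad u_i=\frac{\sinh y}{d(\cosh y-x_i)},\qquad n_i=\lceil u_i\cosh^2(dy)\rceil.$$
The logarithmic derivative of $T_d$ gives $\sum_iu_i=\tanh(dy)<1$. Since $T_d'(x_i)^2=d^2/(1-x_i^2)$, the Lagrange polynomials of the $z_i$ satisfy
$$\frac{b(b-1)\,\ell_i(b)^2}{z_i(1-z_i)}=u_i^2\cosh^2(dy)\le n_iu_i.$$
For $\deg\Pi<d$, Cauchy–Schwarz applied to $\Pi(b)=\sum_i\ell_i(b)\Pi(z_i)$ gives
$$b(b-1)\Pi(b)^2\le\sum_in_iz_i(1-z_i)\Pi(z_i)^2.\tag{8}$$

Form a list with one copy of $b$ and $n_i$ copies of each $z_i$. Its sum is $S\le b+d/2+d/\rho$, and $b\le2$ for large $d$. Dividing by $S$ gives a probability vector with $p_1=b/S$. Eq. (8) says that $\theta_d\le1/S$. Hence $E_d\ge(b-1)/S\ge y^2/(4S)$. Since $2dy\ge\log(d/\rho)$,
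$$\sqrt{8d^3E_d}\ge\frac{\log(d/\rho)}{\sqrt{1+2/\rho+4/d}}\ge\log d-\log\rho-C.$$

Thus $E_d\sim\log^2d/(8d^3)$, while Theorem 3 gives $W(2d,\infty)\sim\log^2d/(16d^3)$. □

### A.7 Deployment risk

*Proof of Corollary 7.* Two worlds with the same observations have equal accuracy $P$-almost surely. Their risk contributions from the absolutely continuous part of $Q$ therefore coincide. On the singular part, their accuracies differ pointwise by at most $W(K,M)$, or by at most $W_\alpha(K)$ under the accuracy floor. Integration gives both upper bounds.

For equality, take a measurable set $S$ with $P(S)=0$ and $Q(S)=\beta$, and a pair $p,q$ attaining $W(K,M)$. One world uses $p$ at every prompt. The other uses $q$ on $S$ and $p$ elsewhere. Their observations agree, and their risks differ by $\beta W(K,M)$. □
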